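# Discoveries Under Arbitrary Dependence: Their Possible Distributions and the Power That Can Be Guaranteed

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the marginal distributions of $n$ p-values are known but their dependence is not. We find every distribution that the number of discoveries can have under the step-up and step-down Benjamini–Hochberg rules. For a common marginal, the answer is a list of $2n$ linear inequalities.

We then bound the power that can be guaranteed by any procedure, possibly randomized, that controls the false discovery rate at level $\alpha$ under arbitrary dependence. For $m$ signals with a known average distribution, we give explicit rules and formulas for average power and for the probability of a true discovery. No procedure guarantees more than the same formula at level $\alpha n/(n-m)$, plus $2\alpha$. The additive term disappears under an explicit slope condition. A corresponding result for the probability of at least $k$ discoveries has error $O(\sqrt\alpha)$ when $k/m$ is bounded away from one.

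If the assumed marginal is correct, a randomized rule retains at least three quarters of the planned average power under every dependence, without a logarithmic correction. This constant cannot be improved.

**Keywords:** Benjamini–Hochberg rule; false discovery rate; Fréchet bounds; maximin power; order statistics

## 1 Introduction

A genomic study is often planned around the number of markers it is expected to find. Yu and Zelterman (2018) fit a marginal distribution $\Psi$ to observed p-values and use it to calculate the distribution of this number. They also try a copula and a latent variable model, and find that the answer is sensitive to dependence. This leaves two questions. Which distributions of the number of discoveries are compatible with the fitted marginal? How much power can be promised when the dependence is unknown?

Let $0<\alpha<1$ and $t_j=\alpha j/n$. Write $p_{(1)}\le\cdots\le p_{(n)}$ for the ordered p-values and $N(t)$ for the number not exceeding $t$. Put

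$$
R^+=\max\{k:p_{(k)}\le t_k\},\qquad R^-=\max\{k:p_{(j)}\le t_j\text{ for all }j\le k\},
$$

with $\max\emptyset=0$. The first is the step-up count of Benjamini and Hochberg (1995). The second is the step-down count studied by Yu and Zelterman.

Roquain and Villers (2011) give exact distributions in specified models, and Owen (2005) studies the effect of correlation on the variance. For unrestricted dependence, Rüger (1978) and Hommel (1983) give sharp bounds on particular events, and Guo and Rao (2008) give sharp bounds on the false discovery rate (FDR). Rychlik (1993) describes the possible marginals of order statistics. Our first result describes the whole distribution of $R^+$ and of $R^-$.

Even Gaussian dependence can raise the FDR of the step-up rule above $\alpha$ (Lei, 2026). Benjamini and Yekutieli (2001) obtain control under all dependence by dividing $\alpha$ by $1+1/2+\cdots+1/n$. Other such procedures use reshaping (Blanchard and Roquain, 2008), e-values (Wang and Ramdas, 2022), randomization (Xu and Ramdas, 2023) and closure (Xu et al., 2025). Optimal power has been studied with the dependence specified (Sun and Cai, 2007; Heller and Rosset, 2021; Rosset et al., 2022). We know of no earlier maximin result in which both error and power are assessed under arbitrary dependence.

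Section 2 characterizes the possible distributions. Section 3 gives lower and upper bounds on the best guaranteed power. Section 4 compares these with the stepwise rules and derives the three-quarters bound, and Section 5 gives two applications. Proofs appear in Appendixes A–D.

## 2 Distributions of the Number of Discoveries

Put $\iota(l,k)=\max(l,k)$ for the step-up rule and $\iota(l,k)=\min(l,k+1)$ for the step-down rule.

**Theorem 1.** *Let $K$ have probabilities $q_0,\ldots,q_n$.*

*(a) There are p-values with distribution functions $F_1,\ldots,F_n$ whose number of discoveries is distributed as $K$ if and only if there are numbers $a_{ilk}\ge0$, for $1\le i,l\le n$ and $0\le k\le n$, such that $\sum_i a_{ilk}=\sum_l a_{ilk}=q_k$ and*

$$
\sum_{l\le k,\ \iota(l,k)\le j}a_{ilk}\ \le\ F_i(t_j)\ \le\ 1-\sum_{l>k,\ \iota(l,k)\ge j}a_{ilk}\qquad\text{for all }i,j. \tag{1}
$$

*(b) If every $F_i$ equals $\Psi$, this is equivalent to the following inequalities for $j=1,\ldots,n$:*

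$$
\text{step-up:}\qquad E[K;K\le j]\le n\Psi(t_j)\le E\max(K,j-1), \tag{2}
$$

$$
\text{step-down:}\qquad E\min(K,j)\le n\Psi(t_j)\le n-E[n-K;K\ge j-1]. \tag{3}
$$

*The p-values can then be taken exchangeable.*

For independent uniform p-values, Yu and Zelterman obtain a Borel–Tanner limit for $R^-+1$. Without independence, only two restrictions remain.

**Corollary 1.** *Let $\Psi$ be uniform and $\alpha\le1/2$. A distribution on $\{0,\ldots,n\}$ is possible for $R^-$ if and only if*

$$
\Pr[K\ge1]\le\alpha\le EK.
$$

*It is possible for $R^+$ if and only if $EK\ge\alpha$ and $E[K;K\le j]\le\alpha j$ for all $j$.*

## 3 Guaranteed Power

A procedure uses the p-values, and possibly independent random numbers, to choose a rejection set $D$. Call it *valid* if

$$
E\{|D\cap H_0|/|D|\}\le\alpha
$$

for every set $H_0$ and every joint law with $\Pr[p_i\le t]\le t$ for all $i\in H_0$ and $t\ge0$. Throughout, $0/0=0$.

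The planning model has $m$ signals in unknown positions, and their joint law belongs to a class $\mathcal P$. The other $n_0=n-m$ p-values satisfy the null inequality and may depend on the signals in any way. Validity is required whether or not this model is correct.

Let $D_1$ be the set of rejected signals and $S(t)$ the number of signal p-values not exceeding $t$. Put

$$
\pi_0=n_0/n,\qquad\kappa=\alpha m/n,\qquad\kappa'=\kappa/\pi_0.
$$

We assume $1\le m<n$, although the lower bounds also hold for $m=n$.

Power is measured by a nondecreasing score $u$ on $\{0,\ldots,m\}$ such that

$$
u(0)=0,\qquad k/m\le u(k)\le1,\qquad k\,u(k)\text{ is convex}. \tag{4}
$$

The score $k/m$ gives *average power*. The score $1\{k\ge1\}$ gives *detection power*, the probability of a true discovery. The *guaranteed power* of a procedure is the infimum of $E\,u(|D_1|)$ over the planning model. Let $\Pi$ be its supremum over all valid procedures.

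### 3.1 A general class of alternatives

Choose thresholds $s_1>\cdots>s_L>0$ and weights $\mu_l\ge0$ with $\sum\mu_ls_l=\alpha/n$. Draw an independent uniform variable $U$. The *layered rule* finds the first $l$ for which

$$
\mu_1N(s_1)+\cdots+\mu_lN(s_l)\ge U
$$

and rejects all $p_i\le s_l$. If there is no such $l$, it rejects nothing.

For a variable $\Lambda\in[0,1]$ jointly distributed with the signals, define

$$
C(t)=E\big[S(t)\{u(S(t))-\Lambda\}_+\big],\qquad
v(\alpha)=\inf\Big\{E\Lambda+\frac\alpha n\sup_{0<t\le1}\frac{C(t)}t\Big\}.
$$

The infimum is over the law in $\mathcal P$ and over $\Lambda$.

**Theorem 2.** *Let $\mathcal P$ be nonempty, convex and weakly closed, and let $u$ satisfy (4). Layered rules are valid, and the supremum of their guaranteed powers is at least $v(\alpha)$. Moreover,*

$$
v(\alpha)\le\Pi\le v(\alpha/\pi_0)+2\alpha.
$$

Since $v(\alpha/\pi_0)\le v(\alpha)/\pi_0$, layered rules are nearly maximin when $m/n$ and $\alpha$ are small. Some additive term is needed in general, because rejecting everything with probability $\alpha$ is valid however weak the signals are.

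The class $\mathcal P$ may be a single law, or all laws with given marginals $F_1,\ldots,F_m$. In the latter case, detection power has

$$
v(\alpha)=\inf_{0\le h\le1}\Big\{h+\frac\alpha n\sup_t\frac1t\sum_{i=1}^m(F_i(t)-h)_+\Big\}.
$$

Indeed, $C(t)\ge\sum_i(F_i(t)-E\Lambda)_+$, with equality when $p_i=F_i^{-1}(V)$ and $\Lambda=1\{V\le h\}$ for one uniform variable $V$.

### 3.2 A known average distribution

From here on, $\mathcal P$ consists of all laws whose $m$ marginals average to $F$. We set $F(t)=1$ for $t\ge1$.

The *quota rule* $(t,r)$ rejects all $p_i\le t$ with probability $\min\{1,N(t)/r\}$, and otherwise rejects nothing. It is the layered rule with one threshold. It also results from applying the randomization of Xu and Ramdas (2023) to the one-point reshaping of Blanchard and Roquain (2008), so the new claim about it is its optimality.

For $0\le b<1$ and $x\ge0$, put

$$
c(b)=\min_{bm<k\le m}\frac{(1-b)\,k\,u(k)}{k-bm},\qquad
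g(x)=\sup_{0\le b<1}\frac{F(c(b)x)-b}{1-b}. \tag{5}
$$

Let $\hat g$ be the least concave majorant of $g$ on $[0,\infty)$.

**Theorem 3.** *For every $F$ and every score satisfying (4),*

$$
\hat g(\kappa)\le\Pi\le\hat g(\kappa')+2\alpha.
$$

*The lower bound is approached by choosing at random between two quota rules. Let $h+\eta x$ be a supporting line of $\hat g$ at $\kappa'$. If*

$$
h>0\quad\text{and}\quad\eta\kappa'\ge(1-h)(2\alpha+\kappa'/h), \tag{6}
$$

*then $\Pi\le\hat g(\kappa')$. For detection power, $\kappa'$ may be replaced by $\kappa$ throughout.*

For detection power, $c(b)=1$ and $g=F$. Suppose $F$ is concave and (6) holds at $\kappa$. Then, exactly and in finite samples,

$$
\Pi=F(\alpha m/n).
$$

The quota rule $(\kappa,m)$ attains this value. It uses $m$ but not $F$.

For average power, $c(b)\ge4b(1-b)$, with equality when $2bm\in\{1,\ldots,m\}$.

There is also an exact statement for every score satisfying (4). Suppose FDR control is required only when at most $n_0$ hypotheses are true. Our rules may then be run at level $\alpha/\pi_0$, and the upper bound at $\kappa'$ still applies. Under (6), the maximin power for this problem is exactly $\hat g(\kappa')$.

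### 3.3 At least $k$ discoveries

Tail probabilities generally violate (4) and require a different rule. For $1\le k\le m$, let $\Pi_k$ be the best guaranteed value of $\Pr[|D|\ge k]$ among valid procedures. Here all discoveries are counted.

Let $Y$ take the values $\sigma_l=k/(k-l)$, $0\le l<k$, with

$$
\Pr[Y\ge\sigma_l]=\frac{m(k-l)(k-l+1)}{k(m-l)(m-l+1)},\qquad1\le l<k. \tag{7}
$$

Put

$$
g_k(x)=1-\inf\{E[Y(1-F(T))]:T\ge0,\ ET\le x\},
$$

where $T$ may depend on $Y$. Let $\hat g_k$ be the least concave majorant of $\max(g_k,0)$.

**Theorem 4.** *For every $F$,*

$$
\hat g_k(\kappa)\le\Pi_k\le\hat g_k(\kappa')+\frac{2m\sqrt\alpha}{m-k+1}.
$$

The bounds meet as $\alpha\to0$ and $m/n\to0$ with $k/m$ bounded away from one. At conventional levels this upper bound is loose.

## 4 Power for a Planned Study

We first find what the stepwise rules guarantee in the model of Section 3.2. Put

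$$
B(\alpha)=\max_{1\le j\le m}\frac{mF(\alpha j/n)-j+1}{m-j+1}.
$$

Each term is a bound of Rüger's type.

**Proposition 1.** *Let $u$ satisfy (4).*

*(a) For $m\le n$, the step-down rule guarantees exactly $F(\alpha/n)$, as Bonferroni's rule does. The step-up rule guarantees exactly $B(\alpha)$.*

*(b) A valid nonrandomized rule also guarantees $B(\alpha)$.*

*(c) Suppose $\alpha<\pi_0$ and $\alpha/(\pi_0-\alpha)<\tilde\alpha<1$. No valid, nonrandomized, permutation-equivariant procedure guarantees more than $B(\tilde\alpha)$.*

Thus, for sparse signals and small $\alpha$, a symmetric procedure must randomize to gain appreciably over the step-up guarantee. The upper bounds in this proposition use conservative null p-values. Those in Theorems 2–4 use exactly uniform ones.

Say that a study is *planned for average power $y$* if $F(y\kappa)\ge y$. With $r=ym$, this means that at least $r$ signals are expected below the critical value $\alpha r/n$. It is the usual fixed-point calculation, with the contribution of the nulls omitted.

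**Corollary 2.** *If $0<y<1$ and $F(y\kappa)\ge y$, the valid quota rule $(y\kappa,ym)$ guarantees average power*

$$
1-\frac{2(1-y)}{1+\sqrt{1-y}}\ \ge\ \frac34\,y. \tag{8}
$$

*There are concave $F$ satisfying this hypothesis for which $\Pi$ tends to the left side of (8) as $\alpha\to0$, $m/n\to0$ and $m\to\infty$. Hence $3/4$ is the best universal constant.*

Planned powers of 80% and 90% give guarantees above 72% and 84%. No logarithm appears because the scale of the count is chosen in advance. It must be chosen independently of the data being tested, for example from a pilot study. A poor choice affects power but not validity.

## 5 Application

### 5.1 Breast cancer

For $n=3226$ genes, the cubic fit of Yu and Zelterman (2018, Table 1) is

$$
\Psi(p)=p\,(1+.377x+.1095x^2+.0201x^3),\qquad x=-\log p.
$$

At $\alpha=.05$, their latent variable calculations give mean step-down counts between 22.75 and 37.18, and probabilities of a discovery between .86 and .90.

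Treat the fit as exact and take $m=n$, so that every discovery is counted. By Proposition 1, the same marginal permits a mean step-down count of 2.3 and a probability of discovery of .0007. The mean step-up count can be as low as 4.2.

Since $n\Psi(t_{27})\ge27$, the quota rule $(t_{27},27)$ has mean count above 20 under every dependence, and it controls the FDR. This is a guarantee on the mean only, since the small p-values may still occur together on a rare event.

### 5.2 Sparse normal means

Take $n=10{,}000$ one-sided normal tests, $m=100$ signals with mean 4.2, and $\alpha=.05$. The planned average power is .80. Table 1 evaluates the formulas above.

**Table 1.** Power guaranteed under arbitrary dependence.

| Rule | Valid | Average | Detection |
|---|---|---|---|
| Step-down | no | .41 | .41 |
| Step-up | no | .61 | .61 |
| Benjamini–Yekutieli | yes | .36 | .36 |
| Quota rule $(t_r,r)$ | yes | .73 ($r=66$) | .82 ($r=100$) |
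| Upper bound for all valid procedures | | .73 | .82 |

## Appendix A: Details of Section 2

Given a count $k$ and a permutation $\tau$, impose on coordinate $i$ the requirement

$$
p_i\le t_{\iota(\tau(i),k)}\ \text{ if }\tau(i)\le k,\qquad
p_i>t_{\iota(\tau(i),k)}\ \text{ if }\tau(i)>k. \tag{9}
$$

For the step-up rule, these requirements give $N(t_k)\ge k$ and $N(t_j)<j$ for $j>k$. For the step-down rule, they give $N(t_j)\ge j$ for $j\le k$ and, if $k<n$, $N(t_{k+1})=k$. In either case the count is $k$. Conversely, if the count is $k$, then (9) holds when $\tau$ gives the ranks.

Let $K$ be the observed count and $\tau$ the ranks. Then $a_{ilk}=\Pr[\tau(i)=l,K=k]$ has the stated margins, and (9) implies (1).

Conversely, suppose the array is given. By Birkhoff's theorem, every doubly stochastic matrix is a mixture of permutation matrices. So there is a pair $(K,\tau)$ with $\Pr[\tau(i)=l,K=k]=a_{ilk}$. For each $i$, list its possible requirements in the order

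$$
\le t_1,\ \ldots,\ \le t_n,\quad >t_1,\ \ldots,\ >t_n.
$$

Assign them consecutive subintervals of $(0,1)$ whose lengths equal their probabilities. Given $(K,\tau)$, draw the $U_i$ independently and uniformly from the assigned intervals, and put $p_i=F_i^{-1}(U_i)$. Each $U_i$ is uniform on $(0,1)$. Since $p_i\le t$ exactly when $U_i\le F_i(t)$, the inequalities (1) ensure (9) almost surely. This proves (a).

For (b), summing (1) over $i$ gives (2) or (3). Conversely, these inequalities are (1) for $a_{ilk}=q_k/n$. Taking $\tau$ uniform and independent of $K$ makes the construction exchangeable. ∎

In Corollary 1 we have $n\Psi(t_j)=\alpha j$. The left inequalities in (3) are equivalent to $\Pr[K\ge1]\le\alpha$. At $j=1$, the right inequalities in both (2) and (3) say $EK\ge\alpha$. For $j\ge2$ they hold automatically: in (2) because $\alpha j\le j-1$, and in (3) because

$$
E[n-K;K\ge j-1]\le\alpha(n-j+1)\le n-\alpha j.\qquad\blacksquare
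$$

## Appendix B: Lower Bounds of Section 3

**Theorem 2.** Given the p-values, the layered rule selects $s_l$ with probability at most $\mu_lN(s_l)$. Therefore

$$
\mathrm{FDR}\le\sum_l\mu_l\,E\#\{i\in H_0:p_i\le s_l\}\le\alpha|H_0|/n.
$$

Let $M(z)=\sum_l\mu_lS(s_l)1\{u(S(s_l))>z\}$. The indices with $u(S(s_l))>z$ form an initial segment, and $N\ge S$. Hence

$$
\Pr[u(|D_1|)>z\mid p]\ge\min\{1,M(z)\}.
$$

The function $M$ is nonincreasing and $M(1)=0$. Put $\Lambda=\inf\{z\ge0:M(z)\le1\}$. Integration over $z$ gives

$$
E\,u(|D_1|)\ge E\Lambda+\sum_l\mu_lC(s_l). \tag{10}
$$

We now use Fan's (1953) minimax theorem. For a real function affine on each of two convex sets, minimum and supremum commute if the minimizing set is compact and the function is lower semicontinuous on it.

The laws of the signals and $\Lambda$ form a compact convex set. The finitely supported measures $\mu$ on $(0,\infty)$ with $\int t\,d\mu=\alpha/n$ form a convex set. Replace $S(t)$ by $S(t-)$ on the right of (10). This can only decrease that side, and makes it lower semicontinuous. It does not change $\sup_{t>0}C(t)/t$, since $S(t-)\le S(t)\le S(s-)$ for $s>t$. The supremum over $\mu$ of the minimum is therefore $v(\alpha)$. ∎

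**Theorem 3.** The quota rule $(t,r)$ has FDR at most $|H_0|t/r$. Take $0<c\le c(b)$, $t=cx$ and $r=cm$, so that the FDR is at most $|H_0|x/m$. By (4) and (5), for $0\le k\le m$,

$$
u(k)\min\Big\{1,\frac k{cm}\Big\}\ge\frac{k/m-b}{1-b}.
$$

Since $N(t)\ge S(t)$ and $ES(t)=mF(t)$, we obtain

$$
E\,u(|D_1|)\ge\frac{F(cx)-b}{1-b}. \tag{11}
$$

Now draw $x$, independently of the data, from a two-point distribution with mean $\kappa$. The resulting rule is valid. Optimizing this distribution and the corresponding values of $b$ gives $\hat g(\kappa)$. ∎

**Theorem 4.** Put $\gamma_l=m/(m-l)$. Summation in (7) gives

$$
E\min(Y,\sigma_l)=\gamma_l,\qquad0\le l<k. \tag{12}
$$

Fix a law of $(Y,T)$ with $ET\le x$. Write $E'$ for expectation over this pair with the p-values held fixed. Define weights $e_i=E'1\{p_i\le T\}/m$, order them decreasingly, and put

$$
\rho=\min\Big\{1,\ \min_{0\le l<k}\sigma_l\sum_{i>l}e_{(i)}\Big\}.
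$$

If $\rho>0$, then

$$
\sum_i\min(1,ke_i/\rho)=\min_{0\le l\le n}\Big\{l+\frac k\rho\sum_{i>l}e_{(i)}\Big\}\ge k.
$$

There is consequently a random set of size $k$ with inclusion probabilities at most $ke_i/\rho$; systematic sampling constructs one. Reject this set with probability $\rho$, and otherwise reject nothing. Each true null contributes at most $Ee_i\le x/m$ to the FDR.

We have $\sum_{i>l}e_{(i)}=E'(N(T)-l)_+/m$, and

$$
\sigma_l(N(T)-l)_++Y(m-S(T))\ge(m-l)\min(Y,\sigma_l).
$$

By (12), $\rho\ge1-E'[Y(1-S(T)/m)]$. Thus $\Pr[|D|\ge k]\ge1-E'[Y(1-F(T))]$. Optimize $T$, allow the rule that rejects nothing, and randomize $x$ as before. This gives $\hat g_k(\kappa)$. ∎

## Appendix C: Upper Bounds of Section 3

Applying a procedure after a uniform random relabelling preserves validity and does not reduce guaranteed power. We therefore assume that it is permutation-equivariant in distribution.

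All the upper bounds come from the following lemma. It relabels selected signals as nulls, so that discovering them counts toward the FDR.

**Lemma 1.** *Let $D$ be valid and equivariant. Let $(p,H,\xi)$ be independent of its random numbers, where $H$ is a random index set with $|H|\ge d\ge1$ and $\xi\ge0$. If $M>0$ and*

$$
E[\xi\,\#\{i\in H:p_i\le t\}]\le Mt\qquad(0<t\le1),
$$

*then $E[\xi|D\cap H|/|D|]\le\alpha M/d$. Only validity for null sets of size $d$ is used.*

*Proof.* Weight the given law by $\xi|H|/M$. The hypothesis at $t=1$ shows that its total mass is at most one. On this part, let $H_0$ be a uniformly chosen subset of $H$ of size $d$. Give the remaining mass to $p=(1,\ldots,1)$, with any $H_0$ of size $d$. Under the new law,

$$
E\#\{i\in H_0:p_i\le t\}\le dt.
$$

Relabel by a uniformly chosen permutation that carries $H_0$ onto $\{1,\ldots,d\}$. Each of these $d$ coordinates is then a valid null p-value. By equivariance, the FDR is at least $(d/M)E[\xi|D\cap H|/|D|]$, with the expectation taken under the original law. ∎

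**Theorem 2.** Fix a law of the signals and $\Lambda$, and put $h=\Pr[\Lambda=1]$. We may assume $h<1$. Given these variables, draw the nulls independently and uniformly, from $(0,h)$ if $\Lambda=1$ and from $(h,1)$ otherwise. Their marginals are uniform.

The sequence $W(k)=k\{u(k)-\Lambda\}_+$ is convex. Its increments $\omega_k$ are nonnegative and nondecreasing, and by (4) they are at most $m-(m-1)^2/m<2$. Mark the signal with the $k$th smallest p-value with probability $\omega_k/2$, independently of the procedure's random numbers.

Let $H$ consist of the marked signals and all the nulls, and put $\xi=2\cdot1\{\Lambda<1\}$. Given $p$, $\Lambda$ and $D$, the expected number of marked members of $D_1$ is at least $W(|D_1|)/2$. Also $|D\cap H|/|D|\ge|D_1\cap H|/|D_1|$. It follows that

$$
E\,u(|D_1|)\le E\Lambda+E[\xi|D\cap H|/|D|].
$$

The weighted count in Lemma 1 equals $C(t)+2n_0(t-h)_+$. Taking $d=n_0$ gives

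$$
\Pi\le E\Lambda+\sup_{0<t\le1}\frac{\alpha C(t)/n_0+2\alpha(t-h)_+}{t}. \tag{13}
$$

The second term in the numerator contributes at most $2\alpha$. Taking the infimum proves the theorem. ∎

**Theorem 3.** The supporting line has $\eta\ge0$ and $0\le h\le1$, and the case $h=1$ is trivial. Put $F_h=(F-h)_+/(1-h)$.

We construct a law with two latent states. Take independently a Bernoulli variable $\Lambda$ with mean $h$, a uniform variable $V$, and a uniform permutation $\tau$ of $\{1,\ldots,m\}$. With $U_i=(\tau(i)-1+V)/m$, let

$$
p_i=\begin{cases}F^{-1}(hU_i),&\Lambda=1,\\ F^{-1}(h+(1-h)U_i),&\Lambda=0.\end{cases} \tag{14}
$$

Each signal has distribution $F$. Given $\Lambda=0$, the count $S(t)$ is the floor or the ceiling of its mean $mF_h(t)$.

Let $w$ be the piecewise linear function with $w(k/m)=ku(k)/m$. It is convex, and $C(t)=m(1-h)w(F_h(t))$. We claim that

$$
(1-h)w(F_h(t))\le\eta t. \tag{15}
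$$

Suppose $F_h(t)>0$. A linear piece of $w$ through this point has the form $z\mapsto c(z-b)/(1-b)$, with $0\le b<1$ and $c>0$. It lies below $w$, so $c\le c(b)$. Hence

$$
(1-h)w(F_h(t))=c\Big\{\frac{F(t)-b}{1-b}-h\Big\}\le c\{g(t/c)-h\}\le\eta t.
$$

Equations (13) and (15) give $\Pi\le h+\eta\kappa'+2\alpha=\hat g(\kappa')+2\alpha$.

For $t\le h$, the ratio in (13) is at most $\eta\kappa'$. For $t>h>0$, it is at most $(1-h)(\kappa'/h+2\alpha)$, because $w\le1$. Thus (6) removes the additive term.

For detection power, use the supporting line at $\kappa$. Apply Lemma 1 with $H=\{1,\ldots,n\}$, $d=n$ and $\xi=1-\Lambda$. This gives (13) with $n$ in place of $n_0$, and the rest of the argument is unchanged. ∎

**Theorem 4.** Let $h+\eta x$ support $\hat g_k$ at $\kappa'$, and define

$$
\varphi(\sigma)=\inf_{t\ge0}\{\sigma(1-F(t))+\eta t\}.
$$

Since $g_k(x)\le h+\eta x$, every $T$ with finite mean satisfies $E[Y(1-F(T))+\eta T]\ge1-h$. Hence $E\varphi(Y)\ge1-h$.

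The function $\varphi$ is concave, has slopes in $[0,1]$, and vanishes at zero. Set $\sigma_{-1}=\gamma_{-1}=0$ and

$$
z_l=\frac{\varphi(\sigma_l)-\varphi(\sigma_{l-1})}{\sigma_l-\sigma_{l-1}},\qquad0\le l<k.
$$

Then $1\ge z_0\ge\cdots\ge z_{k-1}\ge0$. By (12), $\sum_lz_l(\gamma_l-\gamma_{l-1})=E\varphi(Y)$.

Put $\epsilon=\sqrt\alpha/\gamma_{k-1}$ and $l_0=\lfloor(1-\epsilon)k\rfloor$. Then

$$
\sigma_{l_0}\le1/\epsilon,\qquad\Delta:=\gamma_{k-1}-\gamma_{l_0}\le\epsilon\gamma_{k-1}^2.
$$

Let $z_l'=\theta z_l$ for $l\le l_0$, and $z_l'=0$ otherwise. We can choose $\theta\in[0,1]$ so that the numbers $q_l=\gamma_l(z_l'-z_{l+1}')$ satisfy

$$
\sum_lq_l=\sum_lz_l'(\gamma_l-\gamma_{l-1})=(1-h-\Delta)_+.
$$

Choose state $l$ with probability $q_l$, and a residual state otherwise. In state $l$, mark $m-l$ signals and draw their quantiles uniformly from $(1-z_l',1-z_{l+1}')$. Draw all unmarked signal quantiles, including those in the residual state, uniformly from $(0,1-z_0')$. The average quantile distribution is uniform, so applying $F^{-1}$ gives average distribution $F$. Draw the nulls independently and uniformly.

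Let $H$ contain the marked signals and the nulls. Put $\xi=\sigma_l$ in state $l$ and $\xi=0$ in the residual state. Summation by parts shows that the weighted expected number of marked signals not exceeding $t$ is

$$
m\sum_l(\sigma_l-\sigma_{l-1})(z_l'-1+F(t))_+
\le m\max_l\{\varphi(\sigma_l)-\sigma_l(1-F(t))\}_+\le m\eta t.
$$

The first inequality uses $z_l'\le z_l$ and the monotonicity of $z_l$. Lemma 1 therefore applies with $M=m\eta+n_0/\epsilon$ and $d=n_0$.

In state $l$ only $l$ coordinates lie outside $H$, so $|D|\ge k$ implies $\xi|D\cap H|/|D|\ge1$. Thus

$$
\Pr[|D|\ge k]\le h+\Delta+\eta\kappa'+\alpha/\epsilon\le\hat g_k(\kappa')+2\gamma_{k-1}\sqrt\alpha.\qquad\blacksquare
$$

## Appendix D: Details of Section 4

**Proposition 1(a, b).** The step-down and Bonferroni rules reject every $p_i\le t_1$, so their power is at least $F(t_1)$.

Consider the rule that rejects all $p_i\le t_j$ when $N(t_j)\ge j$, and otherwise rejects nothing. Its FDR is at most $nt_j/j=\alpha$, and its rejections are among those of the step-up rule. Since

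$$
u(k)1\{k\ge j\}\ge\frac{k-j+1}{m-j+1},
$$

the best choice of $j$ guarantees $B(\alpha)$.

For the reverse inequalities, use (14) with all nulls equal to one; if $h=1$ there is nothing to prove. With $h=F(t_1)$, the step-down and Bonferroni rules reject nothing when $\Lambda=0$. With $h=B(\alpha)$, we have $mF_h(t_j)\le j-1$ for $j\le m$, so the step-up rule rejects nothing when $\Lambda=0$. In both cases the power is at most $h$.

**Proposition 1(c).** Use the same construction with $h=B(\tilde\alpha)$. When $\Lambda=0$, the $j$th smallest signal almost surely exceeds $\tilde\alpha j/n$ for every $j$. Fix such a vector. It suffices to show that $D$ is empty.

If $D$ contains a null, equivariance makes it contain all $n_0$ nulls. The FDR at this constant vector is then at least $\pi_0>\alpha$, which is impossible.

Suppose instead that $D$ consists of $r\ge1$ signals. Put $\theta=\tilde\alpha/(1+\tilde\alpha)$. Mark the $\lfloor\theta r\rfloor$ or $\lceil\theta r\rceil$ members of $D$ with the largest p-values, so that the mean number marked is $\theta r$. Each marked p-value exceeds $\tilde\alpha(1-\theta)r/n=\theta r/n$.

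Apply Lemma 1 to the marked signals and the nulls, with $\xi=1$, $M=n$ and $d=n_0$. It gives $\theta\le\alpha/\pi_0$, contrary to the choice of $\tilde\alpha$. ∎

**Corollary 2.** Put $\delta=\sqrt{1-y}$ and $b=(1-\delta)/2$. Then $y=4b(1-b)\le c(b)$. Taking $c=y$ and $x=\kappa$ in (11) gives the left side of (8), which equals

$$
y\Big\{1-\frac{\delta^2}{(1+\delta)^2}\Big\}\ge\frac34y.
$$

For sharpness, make the $U_i$ in (14) independent uniforms, and replace the value $\Lambda=0$ by $1/m$, where $m\ge2$. In that state $E[S(t)(S(t)-1)]\le m^2F_h(t)^2$. Hence (13) gives

$$
\Pi\le h+\frac1m+2\alpha+\kappa'\sup_{0<t\le1}\frac{(F(t)-h)_+^2}{(1-h)t}.
$$

Let $F$ be the concave piecewise linear function through $(0,0)$, $(y\kappa,y)$ and $(1,1)$, and take $h=1-\delta$. The ratio is nondecreasing on the first piece and convex on the second, so its maximum occurs at $y\kappa$ or at $1$. Therefore

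$$
\Pi\le1-\delta+\frac1m+2\alpha+\max\Big\{\frac{\delta(1-\delta)}{\pi_0(1+\delta)},\ \kappa'\delta\Big\}.
$$

In the stated limit, the right side tends to $(1-\delta)(1+2\delta)/(1+\delta)$, which is the left side of (8). Its ratio to $y$ tends to $3/4$ as $y\to0$. ∎
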